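# Limits to Variance Reduction by Recoupling in Perturbation Analysis: A Sharp Factor 4/3 for M/G/1 Waiting Times and the Effect of the Observation Period

Claude

*Autonomous unpublished manuscript*

## Abstract

The PARMSR (perturbation analysis Robbins-Monro single run) algorithm with averaging is known to be asymptotically efficient for a given gradient estimator. But a system has one perturbation analysis estimator for each mean-square differentiable coupling of its sample paths across parameter values. We study how much can be gained by changing this coupling.

Consider the mean waiting time in an M/G/1 queue whose service times form a scale family with finite moments of all orders. At every stable load, the long-run variance of the usual estimator is at most 4/3 times that of any other estimator of this kind, and the constant is sharp. The same factor bounds common random numbers against all couplings of two loads.

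For short-memory systems with Lipschitz dependence on Gaussian inputs, we find the best long-run covariance when the inputs are generated $L$ steps at a time. It equals $\nabla\sigma\nabla\sigma'+\sigma^2\nabla\gamma\nabla\gamma'/(18L)+o(1/L)$, where $\sigma$ and $\gamma$ are the long-run standard deviation and skewness of the cost. For the queue, with smoothly generated service times and a smooth, strongly convex objective minimized at an interior point, a central limit theorem transfers these results to the averaged algorithm.

**Key words.** perturbation analysis, stochastic approximation, asymptotic efficiency, lower bounds, common random numbers, queueing theory.

## Résumé

Nous comparons les estimateurs d'analyse de perturbation issus des différents couplages, dérivables en moyenne quadratique, d'un même système. Pour l'attente moyenne dans une file M/G/1, avec un paramètre d'échelle et des durées de service ayant tous leurs moments, la variance asymptotique de l'estimateur usuel vaut au plus 4/3 fois celle de tout autre. Cette constante est optimale. Sous des hypothèses de mémoire courte et de régularité, nous calculons aussi le terme en $1/L$ de la meilleure covariance lorsque les entrées sont engendrées par blocs de $L$ étapes.

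## 1 Introduction

Let $J_1(\theta),J_2(\theta),\dots$ be the successive costs of a stochastic system, and suppose that their long-run mean $\overline J(\theta)$ is minimized at $\theta^0\in\mathbb R^l$. The PARMSR algorithm [14, 19] searches for $\theta^0$ along one run. Every $L$ steps, it averages the latest infinitesimal perturbation analysis (IPA) derivatives into an estimate $f_{n+1}$ and sets

$$\theta_{n+1}=\Pi_D(\theta_n-a_nf_{n+1}),\tag{1.1}$$

where $\Pi_D$ is a projection on the feasible set. For a class of regenerative systems, Tang, L'Ecuyer and Chen [21] obtained a central limit theorem for the average $\overline\theta_n$ of the iterates, of the form

$$\sqrt{nL}\,(\overline\theta_n-\theta^0)\xrightarrow{d}N(0,\ M^{-1}\Sigma M^{-1}).\tag{1.2}$$

Here $M$ is the Hessian of $\overline J$ at $\theta^0$ and $\Sigma$ is the long-run covariance of the IPA derivatives there. They concluded that the limit covariance is optimal for the given gradient estimator, and that it does not depend on $L$. The more general central limit theorems of [3, 6] also take the gradient estimator as given. So does the local minimax theory of [5].

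The estimator, however, is not determined by the system. The law of $\{J_i(\theta)\}$ is prescribed for each $\theta$, but the joint law for different values of $\theta$ is chosen by the simulator. We call such a choice a *representation*. Changing it leaves $M$ unchanged and changes $\Sigma$. This paper asks how far (1.2) can be improved in this way, and whether $L$ then still has no effect.

The non-uniqueness of IPA is well known [8]. Glasserman and Yao [9] gave monotonicity and continuity conditions under which common random numbers reduce variance or are optimal in a restricted sense. L'Ecuyer and Perron [15] compared the convergence rates of IPA and finite differences. The closest work is that of Jankowiak and Obermeyer [13] and Jankowiak and Karaletsos [12]. For a single random vector, they identify pathwise estimators with solutions of a transport equation, and [12] adds divergence-free fields as control variates. We use that device. These papers do not determine the smallest steady-state variance, or how far the usual estimator is from it.

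Let $\sigma^2(\theta)$ be the long-run variance of the cost. The standard deviation of a difference is at least the difference of the standard deviations (see [7] for a general form). This gives the elementary bound $\Sigma\succeq\nabla\sigma\nabla\sigma'$ for every representation, where the prime denotes transposition. Our two main results concern the distance from this bound.

- **The M/G/1 queue.** Let the cost be the waiting time, and let $\theta$ scale service times that have all moments. The usual estimator of Suri and Zazanis [20] is always within a factor $4/3$ of the bound. Hence no representation lowers the variance in (1.2) by more than 25%. For smoothly generated service times, the best possible saving tends to 25% in light traffic and to 20% in heavy traffic.

- **The observation period.** An algorithm that updates every $L$ steps can generate $L$ inputs jointly. Under conditions (B1)–(B3) below, the best covariance available in this way is
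$$\nabla\sigma\nabla\sigma'+\frac{\sigma^2}{18L}\,\nabla\gamma\nabla\gamma'+o(1/L),\tag{1.3}$$
where $\gamma$ is the long-run skewness of the cost. When $\nabla\gamma\neq0$, the best covariance therefore depends on $L$, and no finite period attains the elementary bound.

To our knowledge, the factor $4/3$ and the second term of (1.3) are new. The constant $1/18$ also appears in Rio's expansion [18] of the quadratic transport distance between a sum of independent variables and a normal law. Here the costs are dependent, and the coupling must be differentiable and must preserve the law of the whole path.

Section 2 states the model. Section 3 proves the bound for the queue, and Section 4 proves (1.3). Section 5 establishes (1.2) for the queue under the representations of Section 4.

## 2 Model and Problem Formulation

### 2.1 Conditions on the System

Let $Z_j$, $j\in\mathbb Z$, be independent standard normal vectors in $\mathbb R^s$, and let $\mathcal F_j$ be generated by $\{Z_i,\ i\le j\}$. For $\theta$ in an open ball $\Theta$ containing $\theta^0$, let

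$$J_i(\theta)=\phi_i(\theta,Z_1,\dots,Z_i),\qquad F_N(\theta)=\sum_{i=1}^NJ_i(\theta).$$

The symbol $\nabla$, or a dot when $l=1$, denotes differentiation in $\theta$. An omitted parameter is $\theta^0$.

If $\xi$ is a function of the inputs, $\xi_i$ denotes its shift by $i$ steps. Put $\mathsf S_N(\xi)=\xi_1+\dots+\xi_N$ and $\xi^{[k]}=\mathsf E[\xi\mid Z_{-k},\dots,Z_k]$. Let $\mathcal A$ be the class of variables $\xi$ such that

$$\|\xi\|_p<\infty\quad\text{and}\quad\|\xi-\xi^{[k]}\|_p=O(k^{-r})\qquad\text{for all finite }p,r.$$

The following conditions will be used.

**(B1).** Each $J_i(\cdot)$ is differentiable as a map from $\Theta$ into $L^p$, for all finite $p$.

**(B2).** There are $X(\theta)\in\mathcal A$ and $Y(\theta)\in\mathcal A^l$ such that, for all finite $p,r$,
$$\|J_i(\theta)-X_i(\theta)\|_p+\|\nabla J_i(\theta)-Y_i(\theta)\|_p=O(i^{-r}).$$
These bounds, and those defining $\mathcal A$, are uniform on $\Theta$. Moreover, $\liminf_N N^{-1}\operatorname{Var}F_N(\theta^0)>0$.

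**(B3).** Each $\phi_i$ is almost surely differentiable at $(\theta^0,Z_1,\dots,Z_i)$. Its Lipschitz constant on $\Theta\times\{|z|\le R\}$ is at most $e^{C_i(1+R)}$. There is $K\in\mathcal A^s$ such that, for all finite $p$,
$$\sup_N\sum_{j=1}^N\|\partial F_N/\partial z_j-K_j\|_p<\infty .$$

Condition (B2) says that the cost and its derivative forget the distant past. Condition (B3) is not needed for any lower bound. In it, $K_j$ is the sensitivity of the total cost to the $j$th input. Lemma 3.1 verifies all three conditions for the queue.

We record some standard facts. The second is Gordin's decomposition [11].

**Lemma 2.1** *(i) The class $\mathcal A$ is closed under sums and products. A joint cumulant of two or more shifted elements of $\mathcal A$ decays faster than any power of the diameter of the set of shifts. Consequently, the corresponding cumulant of the sums $\mathsf S_N$ equals $Nc+O(1)$ for a constant $c$, and $\|\mathsf S_N(\xi)-N\mathsf E\xi\|_p=O(\sqrt N)$.*

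*(ii) Each $\xi\in\mathcal A$ can be written as $\xi=\mathsf E\xi+\xi^*+\omega-\omega_1$ with $\xi^*,\omega\in\mathcal A$, where $\xi^*$ is $\mathcal F_0$-measurable and $\mathsf E[\xi^*\mid\mathcal F_{-1}]=0$.*

**Proof.** (i). Closure follows from Hölder's inequality. A set of $q$ shifts with diameter $\Delta$ has a gap of length at least $\Delta/q$. Replace each variable by its approximation $\xi^{[k]}$, with $k$ about a third of this gap. The variables then form two independent groups, so their cumulant vanishes. The replacement error is $O(\Delta^{-r})$. The remaining assertions follow by summing, and by expanding moments in cumulants.

(ii). Let $P_j=\mathsf E[\,\cdot\mid\mathcal F_j]-\mathsf E[\,\cdot\mid\mathcal F_{j-1}]$. Since $P_j\xi^{[k]}=0$ for $|j|>k$, we have $\|P_j\xi\|_p=O(|j|^{-r})$ and $\xi-\mathsf E\xi=\sum_jP_j\xi$. Put $\xi^*=\sum_j(P_j\xi)_{-j}$.

Each difference $P_j\xi-(P_j\xi)_{-j}$ equals $\omega^{(j)}-\omega^{(j)}_1$, where $\omega^{(j)}$ is a signed sum of $|j|$ shifts of $P_j\xi$ by at most $|j|$ steps. Put $\omega=\sum_j\omega^{(j)}$. Replacing $\xi$ by $\xi^{[k]}$ turns $\xi^*$ and $\omega$ into functions of $Z_{-2k},\dots,Z_{2k}$, with errors $O(k^{2-r})$. Hence both belong to $\mathcal A$. □

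We call $\xi^*$ the *martingale part* of $\xi$. For cumulants of orders two and three, we write the constant $c$ as $\langle\xi,\eta\rangle$ and $\langle\xi,\eta,\zeta\rangle$. It is unchanged when an argument is replaced by its martingale part. Define

$$\sigma^2=\langle X,X\rangle,\qquad\tau=\langle X,X,X\rangle,\qquad\gamma=\tau/\sigma^3 .$$

Under (B2), the differences $F_N-\mathsf S_N(X)$ and $\nabla F_N-\mathsf S_N(Y)$ belong to $\mathcal A$, with bounds uniform in $N$ and $\theta$. To see this, discard the terms with $i>k/2$ when approximating by a function of $Z_{-k},\dots,Z_k$. By Lemma 2.1(i), replacing $F_N$ and $\nabla F_N$ by these stationary sums changes joint cumulants by $O(1)$.

It follows that the second and third cumulants of $F_N(\theta)$, divided by $N$, converge uniformly together with their gradients. Therefore

$$\sigma\nabla\sigma=\langle Y,X\rangle,\qquad\nabla\tau=3\langle Y,X,X\rangle.\tag{2.1}$$

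Put $\kappa=\nabla\sigma/\sigma$ at $\theta^0$. Let $d$ and $g$ be the martingale parts of $X$ and $Y-\kappa X$. By (2.1),

$$\mathsf Ed^2=\sigma^2,\qquad\langle g,d\rangle=0,\qquad\lambda:=\langle g,d,d\rangle=\tfrac13\sigma^3\nabla\gamma.\tag{2.2}$$

### 2.2 Representations

A *representation* is a family $\{\widetilde J_i(\theta),\ i\ge1,\ \theta\in\Theta\}$ on any probability space, with partial sums $\widetilde F_N(\theta)$, such that

(i) for each $\theta$, the sequences $\{\widetilde J_i(\theta)\}$ and $\{J_i(\theta)\}$ have the same law;

(ii) each $\widetilde J_i(\cdot)$ is differentiable in $L^2$ at $\theta^0$;

(iii) the limit $\widetilde\Sigma=\lim_NN^{-1}\operatorname{Cov}(\nabla\widetilde F_N)$ exists.

Requirement (ii) holds under the usual IPA conditions: almost sure differentiability and a square-integrable Lipschitz constant. The *usual representation* is $\widetilde J_i=J_i$, and we denote its covariance by $\Sigma_0$.

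A representation has *period* $L$ if $\widetilde J_i(\theta)=\phi_i(\theta,\widetilde Z_1(\theta),\dots,\widetilde Z_i(\theta))$ and there is a filtration $\{\mathcal G_m\}$, not depending on $\theta$, with the following property. For each $\theta$ and $m\geq1$, the block $\{\widetilde Z_j(\theta),\ (m-1)L<j\le mL\}$ is standard normal, $\mathcal G_m$-measurable and independent of $\mathcal G_{m-1}$. The usual representation has every period.

**Lemma 2.2** *(i) Let $R(\theta)$ and $\widetilde R(\theta)$ be real variables with the same law for each $\theta$, both differentiable in $L^2$ at $\theta^0$. Then $\mathsf E[\psi(R)\nabla R]=\mathsf E[\psi(\widetilde R)\nabla\widetilde R]$ for every continuous $\psi$ with $\psi(R)\in L^2$.*

*(ii) Under (B1)–(B2), every family satisfying requirements (i) and (ii) above obeys*
$$N^{-1}\operatorname{Cov}(\nabla\widetilde F_N)=\nabla\sigma\nabla\sigma'+N^{-1}\operatorname{Cov}(\nabla\widetilde F_N-\kappa\widetilde F_N)+o(1).\tag{2.3}$$
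*In particular, $\widetilde\Sigma\succeq\nabla\sigma\nabla\sigma'$ for every representation.*

**Proof.** For bounded $\psi$, both sides in (i) equal the gradient of $\mathsf E\int_0^{R(\theta)}\psi(t)\,dt$. The general case follows by truncation. By (i) and (2.1), $\operatorname{Cov}(\nabla\widetilde F_N,\widetilde F_N)=N\sigma\nabla\sigma+O(1)$. Expanding the covariance on the right of (2.3) gives (ii). □

## 3 Efficiency of the Usual IPA Estimator for the M/G/1 Queue

Let the interarrival times $A_i$ be exponential with mean 1. Let the service times be $B_i=\theta V_i$, with $0<\theta<1$. The cost is the waiting time,

$$W_0=0,\qquad J_i(\theta)=W_i=(W_{i-1}+B_i-A_i)^+ .$$

Adding a smooth deterministic function of $\theta$ to the cost changes none of the variances below. We take $s=2$, $V_i=v(Z_{i,1})$ and $A_i=-\log(1-\Phi(Z_{i,2}))$, where $\Phi$ is the normal distribution function.

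**(Q1).** $V\ge0$, $\mathsf EV=1$, and $V$ has finite moments of all orders.

**(Q2).** The function $v$ is continuously differentiable, with $|dv/dz|\le e^{C(1+|z|)}$.

Condition (Q2) is used only for sharpness and in Section 5. It allows, for example, constant, exponential, uniform and lognormal service times.

**Theorem 3.1** *Suppose that (Q1) holds. Then, at every load $\theta^0\in(0,1)$, every representation satisfies*
$$\widetilde\Sigma\ \ge\ \dot\sigma^2\ \ge\ \tfrac34\,\Sigma_0 .\tag{3.1}$$
*For each fixed law of $V$, the ratio $\Sigma_0/\dot\sigma^2$ tends to $4/3$ as $\theta^0\to0$ and to $5/4$ as $\theta^0\to1$. If (Q2) also holds, then $\inf\widetilde\Sigma=\dot\sigma^2$. Thus $3/4$ cannot be replaced by a larger constant.*

The proof uses two lemmas.

**Lemma 3.1** *Let $\Theta$ be an interval whose closure lies in $(0,1)$. Then (Q1) implies (B1)–(B2), and (Q1)–(Q2) imply (B3).*

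**Proof.** The variable $W_i$ is Lipschitz in $\theta$ with constant $V_1+\dots+V_i$. Ties $W_{i-1}+B_i-A_i=0$ have probability zero. This gives (B1) and, under (Q2), the differentiability and Lipschitz requirements of (B3).

Let $W^+$ be the stationary queue with the same inputs and parameter $\theta^+=\sup\Theta$. Its increments have negative mean and all moments. Moment bounds for random walks show that $W^+$ has all moments. They also show that $W^+$ has no zero in a given stretch of $k$ steps with probability $O(k^{-r})$, for every $r$.

Every run with parameter at most $\theta^+$, whether stationary or started empty, stays below $W^+$. At each zero of $W^+$, all these runs vanish together with their derivatives.

Take for $X$ and $Y$ the stationary waiting time and its derivative at time 0. Take for $K$ the gradient of $B_0-A_0$ in $Z_0$, multiplied by the number of $i\ge0$ such that $X_0,\dots,X_i>0$. These variables and their finite-run versions have uniformly bounded moments, by comparison with an excursion of $W^+$.

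Outside an event of probability $O(k^{-r})$, the variables $X,Y,K$ agree with versions computed from $Z_{-k},\dots,Z_k$. Similarly, $(J_i,\dot J_i)=(X_i,Y_i)$ outside an event of probability $O(i^{-r})$. Finally, $\partial F_N/\partial z_j=K_j$ outside an event of probability $O(j^{-r}+(N+1-j)^{-r})$. Hölder's inequality gives the required bounds. The positivity of $\sigma$ follows from the formula in the next lemma. □

For the rest of this section, $\theta$ is any load. Put

$$x=\frac1{1-\theta},\qquad\mu_j=\mathsf EB^j,\qquad b_j=\frac{x\mu_{j+1}}{j+1},$$

$$q_0=\sigma^2,\qquad q_1=\theta\sigma\dot\sigma,\qquad q_2=\theta^2\Sigma_0 .$$

**Lemma 3.2** *Under (Q1), each of $q_0,q_1,q_2$ is a linear combination of five monomials, with the following coefficients.*

| monomial | $q_0$ | $q_1$ | $q_2$ |
|---|---|---|---|
| $b_1^3$ | $4x$ | $8x^2+4x$ | $20x^3+16x^2+4x$ |
| $b_1b_2$ | $5x$ | $\frac{15}2x^2+5x$ | $12x^3+15x^2+5x$ |
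| $b_3$ | $x$ | $x^2+x$ | $x^3+2x^2+x$ |
| $b_1^2$ | $2x-1$ | $3x^2-1$ | $8x^3+x^2-2x-1$ |
| $b_2$ | $2x-1$ | $2x^2+\frac12x-1$ | $3x^3+2x^2-x-1$ |

The formula for $q_0$ is classical [2, 4]. We derive it along with the others.

**Proof.** Let $\mathsf D=\theta\,d/d\theta$, so that $\mathsf Dx=x(x-1)$ and $\mathsf Db_j=(x+j)b_j$. In this proof $W$ is stationary and $U=\mathsf DW$. The variable $W$ is a supremum of increasing affine functions of $\theta$. Its difference quotients are therefore dominated by its derivative at a larger load, and we may differentiate under expectations.

We have $U_1=(U_0+B_1)I\{W_1>0\}$. Let $\varphi(t,u)$ be a polynomial with $\varphi(0,u)=0$ and $\partial_t\varphi(0,0)=0$. Integration by parts against the exponential density gives

$$\mathsf E\big[(\varphi+\partial_t\varphi)(W_1,U_1)\mid\mathcal F_0,B_1\big]=\varphi(W_0+B_1,\ U_0+B_1).\tag{3.2}$$

By stationarity, with $B$ independent of $(W,U)$,

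$$\mathsf E\,\partial_t\varphi(W,U)=\mathsf E[\varphi(W+B,U+B)-\varphi(W,U)].\tag{3.3}$$

(i). The choices $\varphi=t^2,t^3,t^4$ give
$$\mathsf EW=b_1,\qquad\mathsf EW^2=2b_1^2+b_2,\qquad\mathsf EW^3=6b_1^3+6b_1b_2+b_3 .$$
Applying $\mathsf D$, we obtain
$$\mathsf EU=(x+1)b_1,\qquad\mathsf E[WU]=2(x+1)b_1^2+\tfrac12(x+2)b_2,$$
$$\mathsf E[W^2U]=6(x+1)b_1^3+(4x+6)b_1b_2+\tfrac13(x+3)b_3 .$$
The choices $\varphi=tu^2$ and $\varphi=t^2u^2$ give
$$\begin{aligned}\mathsf EU^2&=2(x-1)\mathsf E[WU]+2b_1\mathsf E[W+2U]+3b_2\\&=(4x^2+4x+2)b_1^2+(x^2+x+1)b_2,\\[2pt] \mathsf E[WU^2]&=(x-1)\mathsf E[W^2U]+b_1\mathsf E[W^2+4WU+U^2]+3b_2\mathsf E[W+U]+2b_3\\&=(10x^2+12x+6)b_1^3+(5x^2+8x+6)b_1b_2+\tfrac13(x^2+2x+3)b_3 .\end{aligned}$$

(ii). Put $h=\frac x2(W^2+2W)$, so that $\mathsf Dh=x(W+1)U+(x-1)h$. By (3.2) with $\varphi=t^2$ and $\varphi=tu$,

$$\mathsf E[h_1\mid\mathcal F_0]=h-(W-\mathsf EW),\qquad\mathsf E[(\mathsf Dh)_1\mid\mathcal F_0]=\mathsf Dh-(U-\mathsf EU).\tag{3.4}$$

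The autocovariance series therefore telescope. This gives $q_0=2\operatorname{Cov}(W,h)-\operatorname{Var}W$ and $q_2=2\operatorname{Cov}(U,\mathsf Dh)-\operatorname{Var}U$, that is,
$$\begin{aligned}q_0&=x\operatorname{Cov}(W,W^2)+(2x-1)\operatorname{Var}W,\\ q_2&=2x\operatorname{Cov}(U,WU)+(2x-1)\operatorname{Var}U+x(x-1)\operatorname{Cov}(U,W^2+2W).\end{aligned}$$
By step (i), $\operatorname{Cov}(W,W^2)=4b_1^3+5b_1b_2+b_3$ and $\operatorname{Var}W=b_1^2+b_2$. Also,
$$\begin{aligned}\operatorname{Cov}(U,WU)&=(8x^2+8x+4)b_1^3+\tfrac12(9x^2+13x+10)b_1b_2+\tfrac13(x^2+2x+3)b_3,\\ \operatorname{Var}U&=(3x^2+2x+1)b_1^2+(x^2+x+1)b_2,\\ \operatorname{Cov}(U,W^2)&=4(x+1)b_1^3+(3x+5)b_1b_2+\tfrac13(x+3)b_3,\\ \operatorname{Cov}(U,W)&=(x+1)b_1^2+\tfrac12(x+2)b_2 .\end{aligned}$$
Substitution yields the columns for $q_0$ and $q_2$. The remaining column follows from $q_1=\frac12\mathsf Dq_0$. □

**Proof of Theorem 3.1.** The first inequality in (3.1) is Lemma 2.2(ii). Since $\Sigma_0/\dot\sigma^2=q_0q_2/q_1^2$, the second is equivalent to $3q_0q_2\le4q_1^2$.

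Let $Q=4xq_1-3x^2q_0-q_2$. By Lemma 3.2,
$$Q=-4xb_1^3+(3x^3+5x^2-5x)b_1b_2+(2x^2-x)b_3-(2x^3-2x^2+2x-1)b_1^2-(x-1)^3b_2 .$$
Using $x\mu_1=x-1$ and $x\mu_{j+1}=(j+1)b_j$, this can be regrouped as

$$\frac Q{x^2}=\frac{2x-1}4(\mu_4-\mu_2^2)+x^2b_1(\mu_3-\mu_1\mu_2)+xb_1(\mu_1\mu_3-\mu_2^2)+(x-1)b_2(\mu_2-\mu_1^2).\tag{3.5}$$

The moments of a nonnegative variable are log-convex, so all four terms are nonnegative. Hence

$$4q_1^2-3q_0q_2=(2q_1-3xq_0)^2+3q_0Q\ \ge\ 0 .$$

As $\theta\to0$, we have $x\to1$ and $b_j\asymp\theta^{j+1}$. The last row of the table dominates, and the ratio tends to $3/(3/2)^2=4/3$. As $\theta\to1$, we have $b_j\asymp x\to\infty$. The first row dominates, and the ratio tends to $4\cdot20/8^2=5/4$.

The equality $\inf\widetilde\Sigma=\dot\sigma^2$ follows from Lemma 3.1 and Theorem 4.1(ii), whose proof does not use this section. □

The guarantee extends to finite differences, where the competing coupling need not be smooth.

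**Corollary 3.1** *Suppose that (Q1) holds and $0<\theta_1<\theta_2<1$. For any joint construction of the two waiting-time sequences,*
$$\limsup_N\frac{\operatorname{Var}[F_N(\theta_2)-F_N(\theta_1)]}N\le\frac43\,\liminf_N\frac{\operatorname{Var}[\widetilde F_N(\theta_2)-\widetilde F_N(\theta_1)]}N .$$

**Proof.** By the triangle inequality, the lower limit on the right is at least $(\sigma(\theta_2)-\sigma(\theta_1))^2$. By Minkowski's inequality and the uniformity in (B2), the square root of the left side is at most $\int_{\theta_1}^{\theta_2}\Sigma_0(\theta)^{1/2}d\theta$. The table shows that $\dot\sigma>0$. Thus (3.1) gives $\Sigma_0^{1/2}\le(2/\sqrt3)\dot\sigma$, and the result follows by integration. □

## 4 The Optimal Covariance for Observation Period $L$

We return to the general model. For an $\mathbb R^s$-valued function $P$ of the inputs, put $\delta_jP=z_j\cdot P-\operatorname{div}_{z_j}P$. Call a field $w=(w^1,\dots,w^L)$ *admissible* if its components are smooth, compactly supported, $\mathbb R^s$-valued functions of $(z_{1-L},\dots,z_L)$ and $\sum_{j=1}^L\delta_jw^j=0$. By Liouville's theorem, for any fixed $z_{1-L},\dots,z_0$, the flow of such a field preserves the standard normal law of $(z_1,\dots,z_L)$.

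Choose one admissible field $w^{(c)}$ for each coordinate $c$ of $\theta$. Let $\Psi_\theta$ be the composition of their flows, the $c$th being run for a time equal to the $c$th coordinate of $\theta-\theta^0$. Let $\mathbf Z_m=(Z_{(m-1)L+1},\dots,Z_{mL})$. The associated *flow representation* uses $\Psi_\theta(\mathbf Z_{m-1},\mathbf Z_m)$ as its $m$th block of inputs.

**Theorem 4.1** *Suppose that (B1)–(B2) hold, and put*
$$\Sigma^{(L)}=\nabla\sigma\nabla\sigma'+\frac{\sigma^2}{18L}\nabla\gamma\nabla\gamma' .$$

*(i) There is a constant $C$, depending only on the system and on $\theta^0$, such that every representation of period $L$ satisfies $\widetilde\Sigma\succeq\Sigma^{(L)}-CL^{-2}I$.*

*(ii) If (B3) also holds, there are flow representations of period $L$ with $\widetilde\Sigma=\Sigma^{(L)}+o(1/L)$ as $L\to\infty$.*

**Remark 4.1** *A representation of period $L$ also has every multiple of $L$ as a period. If $\nabla\gamma\ne0$, part (i) therefore shows that no representation of finite period has covariance $\nabla\sigma\nabla\sigma'$.*

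### 4.1 The Lower Bound

**Proof of Theorem 4.1(i).** Fix a unit vector $u$ and let $N=nL$. For $1\le m\le n$, put
$$\widetilde D_m(\theta)=\mathsf E[\widetilde F_N(\theta)\mid\mathcal G_m]-\mathsf E[\widetilde F_N(\theta)\mid\mathcal G_{m-1}].$$
Let $D_m(\theta)$ be the same quantity for the usual representation, with filtration $\mathcal F_{mL}$.

Conditioning on $\mathcal G_m$ integrates out the later blocks. Hence $\widetilde D_m(\theta)$ and $D_m(\theta)$ have the same law. Since the filtration does not depend on $\theta$, conditioning commutes with differentiation in $L^2$. The variables
$$\widetilde G_m=u'(\nabla\widetilde D_m-\kappa\widetilde D_m)$$
are therefore orthogonal martingale increments of $u'(\nabla\widetilde F_N-\kappa\widetilde F_N)$. Define $G_m$ in the same way from $D_m$.

By Lemma 2.2(i),
$$\mathsf E[\widetilde G_m(\widetilde D_m^2-L\sigma^2)]=\mathsf E[G_m(D_m^2-L\sigma^2)].$$
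Summing over $m$ and applying the Schwarz inequality, we get

$$\Big(\sum_m\mathsf E[G_m(D_m^2-L\sigma^2)]\Big)^2\le\operatorname{Var}\big[u'(\nabla\widetilde F_N-\kappa\widetilde F_N)\big]\sum_m\mathsf E(D_m^2-L\sigma^2)^2.\tag{4.1}$$

Up to a constant, $F_N-\mathsf S_N(d)$ is bounded in every $L^p$. Thus $D_m$ is the sum of the $d_j$ over block $m$, plus an error $\rho_m$ with $\sum_m\|\rho_m\|_2^2=O(1)$ and $\sup_m\|\rho_m\|_6=O(1)$. Since $\mathsf E\rho_m^4\le\|\rho_m\|_2\|\rho_m\|_6^3$, we have $n^{-1}\sum_m\mathsf E\rho_m^4\to0$. The same argument applies to $G_m$, with $u'g$ in place of $d$.

Divide (4.1) by $n^2$, let $n\to\infty$, and use (2.3). For large $L$, Lemma 2.1(i) gives

$$u'(\widetilde\Sigma-\nabla\sigma\nabla\sigma')u\ \ge\ \frac{\big(\mathsf E[\mathsf S_L(u'g)\,\mathsf S_L(d)^2]\big)^2}{L\operatorname{Var}[\mathsf S_L(d)^2]}=\frac{(Lu'\lambda+O(1))^2}{L\,(2L^2\sigma^4+O(L))}.$$

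By (2.2), the right side equals $\sigma^2(u'\nabla\gamma)^2/(18L)+O(L^{-2})$, uniformly in $u$. It does not depend on the representation. The finitely many small values of $L$ are covered by Lemma 2.2(ii), after increasing $C$. □

### 4.2 Construction of Asymptotically Optimal Representations

Conditions (B1)–(B3) are assumed throughout this subsection. For a field $w$, write $w\cdot K=\sum_{j=1}^Lw^j\cdot K_j$. We need three lemmas.

**Lemma 4.1** *A flow representation is a representation of period $L$, and*
$$\widetilde\Sigma=\nabla\sigma\nabla\sigma'+\frac1L\sum_{m\in\mathbb Z}\operatorname{Cov}(\mathcal E,\mathcal E_{mL}),\tag{4.2}$$
*where the $c$th coordinate of $\mathcal E$ is $\mathsf S_L(g^{(c)})+w^{(c)}\cdot K$.*

**Proof.** Given $\mathcal F_{(m-1)L}$, the $m$th transformed block is standard normal. This gives the required laws and the period. The inputs move by $O(|\theta-\theta^0|)$, uniformly. By (B3) and dominated convergence, the costs are differentiable in $L^2$.

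The chain rule adds to $\nabla F_N$ the input velocities multiplied by $\partial F_N/\partial z_j$. By (B2), (B3) and Lemma 2.1(ii), for fixed $L$,
$$\nabla\widetilde F_N-\kappa\widetilde F_N=\text{constant}+\sum_{0\le m<\lfloor N/L\rfloor}\mathcal E_{mL}+O(1)\quad\text{in }L^2 .$$
The coordinates of $\mathcal E$ belong to $\mathcal A$. Hence (2.3) shows that $\widetilde\Sigma$ exists and is given by (4.2). □

Let $\mathcal M$ be the set of martingale parts of elements of $\mathcal A$. We use the usual solution of Stein's equation [16], in the variable $Z_0$ only. With $\check Z$ an independent copy of $Z_0$ and $\check{\mathsf E}$ the expectation over it, define

$$T\eta=\int_0^{\pi/2}\check{\mathsf E}\big[\check Z\,\eta(\dots,Z_{-1},\ Z_0\cos t+\check Z\sin t)\big]\,dt,\qquad\beta(\eta)=T\eta\cdot K .$$

The Schwarz and Jensen inequalities give $\|T\eta\|_p\le C\|\eta\|_p$ for $p\ge2$. If $\eta$ depends only on $Z_{-k},\dots,Z_0$, so does $T\eta$.

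On Hermite polynomials of degree $q\geq1$ in $z_0$, the operator $T$ is $q^{-1}$ times the gradient in $z_0$. Hence, if $\eta$ is a polynomial with zero mean in $Z_0$, then $T\eta$ is a polynomial and

$$\delta_0T\eta=\eta.\tag{4.3}$$

For $\eta\in\mathcal M$, the variable $\eta^{[k]}$ depends only on $Z_{-k},\dots,Z_0$ and has zero mean in $Z_0$. It can be approximated in any $L^p$ by polynomials with the same two properties.

**Lemma 4.2** *If $\eta\in\mathcal M$, then $\beta(\eta)\in\mathcal A$ and*
$$\mathsf E\beta(\eta)=\langle\eta,d\rangle,\qquad2\langle\beta(\eta),d\rangle=\langle\eta,d,d\rangle .$$

**Proof.** Membership in $\mathcal A$ follows from the properties of $T$. Let $H$ be either $F_N$ or $(F_N-\mathsf EF_N)^2$. By (4.3), Gaussian integration by parts and polynomial approximation,
$$\mathsf E[\eta_jH]=\mathsf E[(T\eta)_j\cdot\partial H/\partial z_j].$$
Summing over $j\le N$ and using (B3), we obtain
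$$\mathsf E[\mathsf S_N(\eta)F_N]=N\mathsf E\beta(\eta)+O(1),$$
$$\mathsf E[\mathsf S_N(\eta)(F_N-\mathsf EF_N)^2]=2\operatorname{Cov}(\mathsf S_N(\beta(\eta)),F_N)+O(\sqrt N).$$
Divide by $N$ and let $N\to\infty$. □

**Lemma 4.3** *Let $\xi,\eta,\zeta\in\mathcal A$ have mean zero. For deterministic coefficients indexed by $\{1,\dots,L\}$,*
$$\operatorname{Var}\Big[\sum c_{ij}\xi_i\eta_j\Big]\le C\sum c_{ij}^2,\qquad\mathsf E\Big[\sum c_{hij}\zeta_h\xi_i\eta_j\Big]^2\le CL^3\max c_{hij}^2 .$$

**Proof.** The covariance of $\xi_i\eta_j$ and $\xi_p\eta_q$ is a fourth cumulant plus two products of covariances. By Lemma 2.1(i), the sum of its absolute values over $(p,q)$ is bounded uniformly in $(i,j)$. The first inequality follows from $2|c_{ij}c_{pq}|\le c_{ij}^2+c_{pq}^2$.

For the second, expand each sixth moment in cumulants. Partitions containing a singleton contribute zero. Every other partition has at most three parts, and the absolute cumulants of each part sum to $O(L)$. □

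**Proof of Theorem 4.1(ii).** The lower bound detects only the component of $\mathcal E$ along $\mathsf S_L(d)^2$. We construct a field that removes the other components. In steps (i)–(iv) we treat one coordinate of $\theta$, so that $g$ and $\lambda$ are scalar.

(i). *Definition of the field.* By Lemma 4.2 and (2.2), the variables $\beta(g)$ and $\chi=\beta(d)-\sigma^2$ have mean zero. Put $\alpha=\lambda/(2\sigma^2)$. Let $e$ and $y$ be the martingale parts of $\chi$ and $\beta(g)-\alpha d$. Lemma 4.2 gives $\langle y,d\rangle=0$, and hence $\mathsf E\beta(y)=0$.

For $\eta\in\mathcal M$ and $i\ne j$, let $R_{ij}(\eta)$ be the field whose $i$th component is $d_j(T\eta)_i$, whose $j$th component is $-\eta_i(Td)_j$, and whose other components vanish. Then

$$R_{ij}(\eta)\cdot K=\beta(\eta)_i\,d_j-\eta_i\chi_j-\sigma^2\eta_i.\tag{4.4}$$

Let $L$ be large, $k=\lceil\sqrt L\rceil$ and $L_*=L-2k-1$. A starred sum runs over indices in $\{1,\dots,L\}$ whose pairwise distances modulo $L$ exceed $k$. Each $i$ then has exactly $L_*$ partners $j$. Define

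$$w=\frac1{L_*\sigma^2}\sum_{i,j}^{*}R_{ij}(g)+\frac1{L^2\sigma^4}\sum_{h,i,j}^{*}\big[d_hR_{ij}(y)-e_hR_{ij}(g)\big].\tag{4.5}$$

The components of $w$ are bounded in every $L^p$, uniformly in $L$.

(ii). *Its effect on the derivative.* Write $\xi\approx\eta$ when $\operatorname{Var}(\xi-\eta)\to0$ as $L\to\infty$. By (4.4), adding $\mathsf S_L(g)$ to the contribution of the first sum in (4.5) gives exactly
$$\frac1{L_*\sigma^2}\sum_{i,j}^{*}\big[\beta(g)_id_j-g_i\chi_j\big].$$
Only $O(Lk)$ pairs are excluded. By Lemma 4.3, we may restore them and replace $L_*$ by $L$. By Lemma 2.1, we may then replace each centered sum by the sum of its martingale parts. The expression is therefore

$$\approx\frac1{L\sigma^2}\big[\alpha\,\mathsf S_L(d)^2+\mathsf S_L(d)\mathsf S_L(y)-\mathsf S_L(e)\mathsf S_L(g)\big].\tag{4.6}$$

Now let $(\zeta,\eta)$ be $(d,y)$ or $(e,g)$, and multiply (4.4) by $\zeta_h$. The first two terms are products of three centered variables. By Lemma 4.3, their starred sums are $O(L^{3/2})$ in $L^2$. In the third term, each allowed pair $(h,i)$ occurs for $L-O(k)$ values of $j$. Applying Lemma 4.3 once more,
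$$\frac1{L^2\sigma^4}\sum_{h,i,j}^{*}\zeta_hR_{ij}(\eta)\cdot K\approx-\frac{\mathsf S_L(\zeta)\mathsf S_L(\eta)}{L\sigma^2}.$$
The second sum in (4.5) thus cancels the last two terms of (4.6), and

$$\mathsf S_L(g)+w\cdot K\approx\frac\alpha{L\sigma^2}\,\mathsf S_L(d)^2.\tag{4.7}$$

(iii). *Passage to an admissible field.* In (4.5), replace $d,g,e,y$ by their approximations $d^{[k]},g^{[k]},e^{[k]},y^{[k]}$. Then replace these by polynomials in $Z_{-k},\dots,Z_0$ that have zero mean in $Z_0$ and are sufficiently close in $L^{12}$. For large $L$, each component of $w$ changes by at most $L^{-2}/2$ in $L^4$.

Consider one resulting term $\zeta_hR_{ij}(\eta)$, allowing $\zeta=1$. Let $P$ be the field $(T\eta)_i$ placed in component $i$, and let $Q$ be the field $(Td)_j$ placed in component $j$. Because the indices are separated, $\zeta_hP$ does not depend on $z_j$, and $\zeta_hQ$ does not depend on $z_i$.

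Let $p,q$ range over the $sL$ scalar coordinates of the block, and put $\partial_q^*=z_q-\partial/\partial z_q$. By (4.3), the $p$th coordinate of the term is
$$\sum_q\partial_q^*\big[\zeta_h(P^pQ^q-Q^pP^q)\big].$$
Hence the whole field has coordinates $\sum_q\partial_q^*\Omega^{pq}$, where $\Omega$ is an antisymmetric matrix of polynomials in $z_{1-L},\dots,z_L$.

Multiply $\Omega$ by $\psi(z/R)$, where $\psi$ is smooth, compactly supported and equal to 1 near the origin. Call the resulting field $\widehat w$. The operators $\partial_q^*$ commute, so antisymmetry gives $\sum_j\delta_j\widehat w^j=0$. Thus $\widehat w$ is admissible. For $R$ large enough, $\|\widehat w^j-w^j\|_4\le L^{-2}$ for all $j$. Consequently (4.7) also holds for $\widehat w$.

(iv). *The remainder.* Put
$$\mathcal R=\mathsf S_L(g)+\widehat w\cdot K-\frac{\alpha}{L\sigma^2}\mathsf S_L(d)^2 .$$
We have shown that $\operatorname{Var}\mathcal R\to0$. For an integer $t\ge1$, replace $g,d,K$ in this formula by their approximations of range $tL$, leaving $\widehat w$ unchanged. This changes $\mathcal R$ by $O(L(tL)^{-r})$ in $L^2$ and gives a function of $Z_{1-tL},\dots,Z_{(t+1)L}$.

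For $|m|\ge3$, take $t=\lfloor(|m|-1)/2\rfloor$. The approximation is then independent of its shift by $mL$, so $\operatorname{Cov}(\mathcal R,\mathcal R_{mL})=O(L(|m|L)^{-r})$. The five remaining covariances are at most $\operatorname{Var}\mathcal R$ in absolute value. Therefore $\sum_m|\operatorname{Cov}(\mathcal R,\mathcal R_{mL})|\to0$.

(v). *Conclusion.* Carry out the construction for every coordinate, so that $\alpha=\lambda/(2\sigma^2)$ is now a vector. Sums of the $d_j$ over different blocks are uncorrelated, and the relevant fourth cumulants total $O(L)$. Hence
$$\sum_m\operatorname{Cov}\big(\mathsf S_L(d)^2,\ (\mathsf S_L(d)^2)_{mL}\big)=2L^2\sigma^4+O(L).$$
By step (iv) and the Schwarz inequality for long-run covariances, the series in (4.2) equals $2\alpha\alpha'+o(1)$. By (2.2), $2\alpha\alpha'=\sigma^2\nabla\gamma\nabla\gamma'/18$. □

**Remark 4.2** *Theorem 3.1 has no analogue for general costs. For the queue under (Q1)–(Q2), take the cost $W_i/\sigma(\theta)$. Its long-run standard deviation is constant, so $\inf\widetilde\Sigma=0$ by Theorem 4.1(ii). Its usual estimator has long-run variance $(\Sigma_0-\dot\sigma^2)/\sigma^2$, which is positive in light traffic.*

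## 5 Asymptotic Efficiency of the PARMSR Algorithm with Averaging for the M/G/1 Queue

We now check that these variances are attained by the algorithm itself. Consider the queue of Section 3, with objective $\overline J(\theta)=b_1(\theta)+C(\theta)$, where $C$ is a known operating cost. Put $f=d\overline J/d\theta$.

**(Q3).** The set $D\subset(0,1)$ is a compact interval, and $\Pi_D$ is the nearest-point projection. The function $C$ is three times continuously differentiable, $\dot f>0$ on $D$, and $f(\theta^0)=0$ at an interior point of $D$. The gains are $a_n=\overline a(n+1)^{-\nu}$, with $\overline a>0$ and $1/2<\nu<1$.

Fix a flow representation of period $L$. The zero field gives the usual one. Let $\xi_i(\theta)$ be the value of $B_i-A_i$ when the block containing $i$ is generated with parameter $\theta$. Start from $W_0=Y_0=0$ and $\theta_0\in D$. For $nL<i\le(n+1)L$, set

$$W_i=(W_{i-1}+\xi_i(\theta_n))^+,\qquad Y_i=(Y_{i-1}+\dot\xi_i(\theta_n))\,I\{W_i>0\}.$$

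Then apply (1.1) with $f_{n+1}=\dot C(\theta_n)+L^{-1}\sum_{i=nL+1}^{(n+1)L}Y_i$.

**Theorem 5.1** *Suppose that (Q1)–(Q3) hold, and let $M=\dot f(\theta^0)$. For every flow representation of period $L$,*
$$\sqrt{nL}\,(\overline\theta_n-\theta^0)\xrightarrow{d}N(0,\ \widetilde\Sigma/M^2).$$

**Proof.** We follow the averaging argument of [17]. It applies because the Poisson equation for the derivative has one smooth solution common to all flow representations.

(i). *Moments.* Since $\theta_n$ is $\mathcal F_{nL}$-measurable, the transformed inputs actually used are independent and standard normal. The queue is dominated by the queue at load $\max D$ fed with these inputs. As in Lemma 3.1, the time since its last zero has uniformly bounded moments of all orders.

The fields have compact support, so $\sup_{\theta\in D}|\dot\xi_i(\theta)|\le v(Z_{i,1})+\text{constant}$. Hence $W_i$, $Y_i$ and $f_n$ are bounded in every $L^p$.

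(ii). *Decomposition of the noise.* Put $H_\theta(t)=xt^2/2+(x-1)t$. By (3.4), a block started from any $t\ge0$ with parameter $\theta$ satisfies, conditionally on the earlier inputs,
$$\mathsf E\Big[\sum_{i=1}^L(W_i-b_1(\theta))+H_\theta(W_L)\Big]=H_\theta(t).$$
Differentiate this identity along $(\theta+\epsilon,\ t+\epsilon y)$, where $y=0$ if $t=0$. Dominated convergence applies, and ties have probability zero.

Put $\Gamma_\theta(t,y)=(\partial_\theta H_\theta(t)+y\,\partial_tH_\theta(t))/L$ and $\Gamma_n=\Gamma_{\theta_n}(W_{nL},Y_{nL})$. The differentiated identity says that
$$\varepsilon_{n+1}=f_{n+1}-f(\theta_n)+\Gamma_{\theta_n}(W_{(n+1)L},Y_{(n+1)L})-\Gamma_n$$
is a martingale difference. By step (i) and the smoothness of $\Gamma$,

$$f_{n+1}=f(\theta_n)+\varepsilon_{n+1}+\Gamma_n-\Gamma_{n+1}+\rho_{n+1},\qquad\|\rho_{n+1}\|_p=O(a_n).\tag{5.1}$$

(iii). *Linearization.* Let $\Delta_n=\theta_n-\theta^0$. Then $\Delta_{n+1}^2\le(\Delta_n-a_nf_{n+1})^2$, and $\Delta_nf(\theta_n)\ge c\Delta_n^2$ for some $c>0$. Put $u_n=\mathsf E[\Delta_n^2-2a_n\Delta_n\Gamma_n]$. Since $a_n-a_{n+1}=O(a_n^2)$, equation (5.1) gives
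$$u_{n+1}\le(1-2ca_n)u_n+O(a_n^2).$$
It follows by induction that $\mathsf E\Delta_n^2=O(a_n)$.

The projection acts only if $|\Delta_n|+a_n|f_{n+1}|$ exceeds the distance from $\theta^0$ to the boundary. This event has probability $O(a_n)$. By Hölder's inequality, for every $\epsilon>0$,
$$\mathsf E\big|f_{n+1}-(\Delta_n-\Delta_{n+1})/a_n\big|=O(a_n^{1-\epsilon}).$$
Summation by parts gives $\mathsf E|\sum_{m<n}(\Delta_m-\Delta_{m+1})/a_m|=O(n^{\nu/2})$. Also, $f(\theta_m)=M\Delta_m+O(\Delta_m^2)$. Summing (5.1), with $\epsilon$ small enough that $\nu(1-\epsilon)>1/2$, we obtain

$$\mathsf E\Big|M\sum_{m<n}\Delta_m+\sum_{m\le n}\varepsilon_m\Big|=o(\sqrt n).\tag{5.2}$$

(iv). *Freezing the parameter.* Define $\varepsilon_n^0$ like $\varepsilon_n$, from the stationary run at $\theta^0$ with the same blocks $\mathbf Z_m$ and derivative increments $\dot\xi_i(\theta^0)$. These are stationary ergodic martingale differences. The sum $L\sum_{m\le n}\varepsilon^0_m$ differs from the centered derivative of $\widetilde F_{nL}$ by $O(1)$ in $L^2$. Hence $\mathsf E(\varepsilon_n^0)^2=\widetilde\Sigma/L$.

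Recompute $\varepsilon_n$ and $\varepsilon_n^0$ after resetting $(W,Y)$ to zero $k$ blocks earlier, keeping the parameters and inputs unchanged. By domination, the probability that either value changes tends to zero as $k\to\infty$, uniformly in $n>k$.

The two recomputed values are given by one function of finitely many recent blocks and parameters. For almost every value of the blocks, this function is continuous at $(\theta^0,\dots,\theta^0)$. Since $\theta_n\to\theta^0$ in probability, it follows that $\varepsilon_n-\varepsilon_n^0\to0$ in probability. By step (i), the convergence also holds in $L^2$.

These differences are orthogonal, so $\|\sum_{m\le n}(\varepsilon_m-\varepsilon_m^0)\|_2=o(\sqrt n)$. Sums of square-integrable stationary ergodic martingale differences obey the central limit theorem [1]. Applying it to $\varepsilon_m^0$ and using (5.2) completes the proof. □

It remains to see that the term in $1/L$ is present for the queue.

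**Lemma 5.1** *Under (Q1), $\dot\gamma$ has only finitely many zeros in $(0,1)$.*

**Proof.** Let $W$ be stationary. By (3.3), its moments are rational functions of $\theta$. For $j\ge1$, as $\theta\to0$,

$$\mathsf E(W/\theta)^j=\frac{\theta\,\mathsf EV^{j+1}}{j+1}+O(\theta^2).\tag{5.3}$$

Given a polynomial $p$, there is a polynomial $\varphi$, divisible by $t^2$, such that
$$\partial_t\varphi(t)-\mathsf E[\varphi(t+B)-\varphi(t)]=p(t)+\text{constant}.$$
Indeed, the equations for the coefficients of $\partial_t\varphi$ are triangular, with diagonal $1-\theta$. Let $\widehat p(t)$ be $\mathsf E\varphi(t+B)$, centered under the law of $W$. By (3.2),
$$\mathsf E[p(W_1)+\widehat p(W_1)\mid\mathcal F_0]=\widehat p(W_0)+\mathsf Ep(W).$$
Hence $\widehat p(W_0)=\sum_{i\ge1}(\mathsf E[p(W_i)\mid\mathcal F_0]-\mathsf Ep(W))$.

Take $p(t)=(t-\mathsf EW)/\theta$ and $\psi=p^2+2p\widehat p$. Ordering the three time indices in the series for $\tau$ gives
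$$\tau/\theta^3=\mathsf Ep^3+3\operatorname{Cov}(p^2,\widehat p)+3\operatorname{Cov}(p,\widehat\psi),$$
with all polynomials evaluated at $W$. In particular, $\gamma^2$ is a rational function of $\theta$.

Now write the polynomials in the variable $t/\theta$ and let $\theta\to0$. The triangular equations show that $p\mapsto\widehat p$ maps bounded coefficients to coefficients of order $\theta$. By (5.3), both covariances are $O(\theta^2)$, so $\tau\sim\theta^4\mathsf EV^4/4$. Lemma 3.2 gives $\sigma^2\sim\theta^3\mathsf EV^3/3$. Thus $\gamma\to\infty$. The rational function $\gamma^2$ is therefore not constant, and its derivative has finitely many zeros. □

Combining Theorems 3.1, 4.1 and 5.1 with Lemma 5.1 gives the following result.

**Corollary 5.1** *Suppose that (Q1)–(Q3) hold. Let $S^*=\Sigma_0/M^2$ be the limit variance of the usual algorithm with averaging. Let $S^*_L$ be the infimum of the limit variances over flow representations of period $L$. Then $S_L^*\ge\frac34S^*$ for every $L$, and*
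$$S_L^*=\frac1{M^2}\Big(\dot\sigma^2+\frac{\sigma^2\dot\gamma^2}{18L}\Big)+o(1/L).$$
*For a fixed law of $V$, the coefficient of $1/L$ is positive except at finitely many optimal loads $\theta^0$. The ratio $\lim_LS_L^*/S^*$ tends to $3/4$ as $\theta^0\to0$ and to $4/5$ as $\theta^0\to1$.*

The lower bounds are not restricted to flows. The bound $\frac34S^*$ applies to every representation for which (1.2) holds, and the lower bound in the expansion applies to every such representation of period $L$.

The scope of these results has three limits. First, they concern path derivatives of simulations that reproduce the law of the system. General control variates, importance sampling and the likelihood-ratio-based estimators of [10, 22] lie outside this class. Second, the optimal flows are built from the model at $\theta^0$, and the budget $nL$ does not count the work of evaluating them. They show that the lower bounds are sharp, and we do not propose them as a practical method. Third, the proof of the factor $4/3$ uses Poisson arrivals through (3.2), and we make no such claim for the GI/G/1 queue.
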